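# Non-uniqueness and connectivity theorems for three-layered quaternionic neural networks with bias terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniqueness theorem for quaternionic neural networks determines an irreducible network from its I/O map up to a finite group, provided that the hidden neurons have no bias terms. We allow bias terms, in three-layered networks with the split tanh activation function and one output neuron. The minimal networks with a given I/O map, taken modulo the group, can then have the homotopy type of any nonempty finite simplicial complex. We next consider the set of networks with $h$ hidden neurons that are I/O-equivalent to a minimal network with $n$ hidden neurons. If $n\le h\le 4n-3$ and $h$ is large enough for the complex, its homotopy type occurs as a union of components of such a set. The bound $4n-3$ is exact: the set is $r$-connected for every minimal network with $n$ hidden neurons if and only if $h\ge 4n-2+r$. In our examples all hidden neurons share one weight vector. By perturbing them, we obtain non-global local minima for an open set of target networks whenever $n<h\le 4n-3$.

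*Keywords:* Neural networks; Quaternion; Singularity; Uniqueness theorem; Homotopy type

## 1. Introduction

Quaternionic neural networks process four real signals as a single number. Nitta gave a quaternionic back-propagation algorithm [1], and Arena et al. studied approximation by quaternionic multilayer perceptrons [2]. Matsui et al. applied quaternionic networks to geometrical transformations and color images [3].

A uniqueness theorem describes all the minimal networks that have the same I/O map. Sussmann showed that, for real-valued tanh networks with bias terms, they form one orbit of a finite group [4]. Fukumizu and Amari related redundant parameters to plateaus in learning [5]. Nitta obtained a uniqueness theorem for complex-valued networks without hidden bias terms [6]. Kobayashi treated complex-valued networks with bias terms and discovered exceptional reducibility, in which an irreducible network is not minimal [7]. He later proved the quaternionic uniqueness theorem in a limited version, without hidden bias terms [8].

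Wider networks with the same I/O map have been studied in the real-valued case. Şimşek et al. showed that one additional hidden neuron connects the permuted copies of a minimal network [9]. Farrugia-Roberts proved that the I/O-equivalence class of every reducible tanh network is path-connected [10]. Ramakrishnan classified the symmetries of shallow ReLU networks [11]. More complicated solution sets are known for ReLU networks fitted to specially designed finite data sets [12, 13]. Here, in contrast, the outputs must agree on all inputs.

We ask how far the theorem of [8] can be extended to networks with bias terms. For three-layered networks with the split tanh activation function and one output neuron, we prove the following.

1. Modulo equivalence, the minimal networks with one I/O map can have the homotopy type of any nonempty finite complex (Theorem 3).
2. Such homotopy types also occur, as unions of components made of irreducible networks, at every sufficiently large width $h$ between the minimal width $n$ and $4n-3$ (Theorem 4).
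3. The exact width from which $r$-connectivity holds for all I/O maps of minimal width $n$ is $4n-2+r$ (Theorem 5). For $r=0$, the real-valued threshold is $n+1$.

To our knowledge, neither arbitrary homotopy types nor such a threshold has been published for these sets in the hypercomplex setting. Three ideas are borrowed. Identity (4) below is the quaternionic form of the exceptional reducibility of [7]. Khovanskii, Limonchenko and Monin realized arbitrary homotopy types by unions of affine hulls of simplices [14]; our Lemma 3 obtains such a configuration from one subset-sum equation. The induction in Section 5 is modeled on deletion and contraction for matroid complexes (see [15]).

Section 2 recalls the real-valued results. Section 3 introduces quaternionic networks with bias terms. Sections 4 and 5 prove the non-uniqueness theorems and the connectivity theorem, and Section 6 concludes.

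## 2. Real-valued neural networks

Every network in this paper has $m\ge1$ input neurons, one hidden layer and one output neuron. The number $m$ is arbitrary and fixed. We identify a network with its list of parameters, so the networks with $h$ hidden neurons form a Euclidean space. In the real-valued case the I/O map is

$$\mu(\mathbf x)=c_0+\sum_{a=1}^h c_a\tanh(\mathbf w_a\cdot\mathbf x+\theta_a).\tag{1}$$

The next two definitions apply to quaternionic networks as well.

**Definition 1.** Networks are *I/O-equivalent* when their outputs agree on all inputs. The *minimal width* of a network is the least number of hidden neurons of an I/O-equivalent network. A network that attains its minimal width is *minimal*.

**Definition 2.** The *fiber* $F_h(N)$ is the space of networks with $h$ hidden neurons that are I/O-equivalent to $N$.

**Lemma 1** ([4]). *Let $\nu_1,\dots,\nu_l$ be non-constant real affine functions, no two of which agree up to sign. Then $1,\tanh\nu_1,\dots,\tanh\nu_l$ are linearly independent.*

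**Theorem 1** ([4, 10]). *Let $N$ be a minimal real-valued network with $n\ge1$ hidden neurons. Then $F_n(N)$ is one orbit of the group generated by sign changes and exchanges of hidden neurons. For every $h>n$, $F_h(N)$ is path-connected.*

## 3. Quaternionic neural networks

### 3.1. Quaternion

Let $\mathbb H$ denote the quaternions, and put $(e_0,e_1,e_2,e_3)=(1,i,j,k)$. We write $q=\sum_{p=0}^3q^{(p)}e_p$ with real components $q^{(p)}$. The split activation function is

$$f(q)=\sum_{p=0}^3\tanh(q^{(p)})\,e_p .$$

Left multiplication by an element $\varepsilon$ of the group $Q_8=\{\pm1,\pm i,\pm j,\pm k\}$ is a signed permutation of the components. Hence $f(\varepsilon q)=\varepsilon f(q)$.

### 3.2. Reducibility and equivalence

Put $\Pi=\mathbb H^m\times\mathbb H$. For $\xi=(\mathbf w,\theta)\in\Pi$, let $\phi(\xi)$ be the function $\mathbf x\mapsto f(\mathbf w\cdot\mathbf x+\theta)$ on $\mathbb H^m$, where $\mathbf w\cdot\mathbf x=\sum_b w_bx_b$. A quaternionic network has the I/O map

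$$\mu=c_0+\sum_{a=1}^h c_a\,\phi(\mathbf w_a,\theta_a),\qquad c_0,\dots,c_h\in\mathbb H.\tag{2}$$

We call $c_a$, $\mathbf w_a$ and $\theta_a$ the output weight, the weight vector and the bias of hidden neuron $a$.

**Definition 3.** A network is *reducible* if some hidden neuron has $c_a=0$ or $\mathbf w_a=\mathbf 0$, or if $(\mathbf w_a,\theta_a)=\varepsilon(\mathbf w_b,\theta_b)$ for some $a\ne b$ and $\varepsilon\in Q_8$. Otherwise it is *irreducible*.

**Definition 4.** Let $G_h$ be the group of order $8^hh!$ generated by exchanges of hidden neurons and by the replacements

$$(c_a,\mathbf w_a,\theta_a)\mapsto(c_a\varepsilon^{-1},\varepsilon\mathbf w_a,\varepsilon\theta_a),\qquad\varepsilon\in Q_8 .$$

Networks in one $G_h$-orbit are *equivalent*.

Equivalent networks are I/O-equivalent, and minimal networks are irreducible. In this terminology the limited uniqueness theorem reads as follows.

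**Theorem 2** ([8]). *Two I/O-equivalent irreducible networks whose hidden biases are all zero have the same number of hidden neurons and are equivalent.*

### 3.3. Marginals

Let $\delta_t$ be the function on $\mathbb R$ that equals $1$ at $t$ and $0$ elsewhere. The *push-forward* of $M=\sum c_a\delta_{t_a}$ by a map $\pi:\mathbb R\to\mathbb R$ is $\sum c_a\delta_{\pi(t_a)}$. It depends only on $M$ and $\pi$, and it equals $M$ if $\pi$ fixes each point of the support of $M$.

**Definition 5.** Let $\mathbf w\ne\mathbf 0$. Normalize each neuron with $\mathbf w_a\in Q_8\mathbf w$ by the unique replacement in Definition 4 that makes $\mathbf w_a=\mathbf w$. The *marginals* of the network at $\mathbf w$ are

$$M_{\mathbf w,p}=\sum_{a:\ \mathbf w_a=\mathbf w}c_a\,\delta_{\theta_a^{(p)}},\qquad p=0,1,2,3.$$

**Lemma 2.** *The I/O maps of two networks differ by a constant if and only if all their marginals agree.*

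**Proof.** Let $\mathbf w$ run over any system of representatives of the nonzero $Q_8$-orbits. Then

$$\mu(\mathbf x)=\text{const}+\sum_{\mathbf w,p,t}M_{\mathbf w,p}(t)\,e_p\tanh\big((\mathbf w\cdot\mathbf x)^{(p)}+t\big).\tag{3}$$

We have $(\mathbf w\cdot\mathbf x)^{(p)}=\operatorname{Re}(\bar e_p\mathbf w\cdot\mathbf x)$, and this real linear function determines $\bar e_p\mathbf w$. The vectors $\bar e_p\mathbf w$ are nonzero and distinct up to sign. Hence Lemma 1 applies to each real component of (3). □

On a fiber, $c_0$ is a continuous function of the other parameters. Except in Section 5.3, we therefore omit $c_0$ and regard functions modulo constants. Spans and dimensions of spaces of functions refer to left multiplication by $\mathbb H$.

Comparing components gives

$$\phi(\mathbf w,\theta)-\phi(\mathbf w,0)=\sum_{p=0}^3\big[\phi(\mathbf w,\theta^{(p)}e_p)-\phi(\mathbf w,0)\big].\tag{4}$$

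For example,

$$4f(x)+f(x+1+i+j+k)=f(x)+f(x+1)+f(x+i)+f(x+j)+f(x+k).$$

The network on the right is irreducible but not minimal. By Lemma 4 below, it is even an isolated point of its fiber.

### 3.4. Topology of fibers

For $r\ge0$, a space is *$r$-connected* if it is nonempty and path-connected and $\pi_s$ vanishes for $1\le s\le r$. For $r=-1$ we require only that it be nonempty, and for $r\le-2$ we require nothing. A pair $(E,E')$ is *$r$-connected* if $E'$ meets every path component of $E$ and $\pi_s(E,E')$ is trivial for $1\le s\le r$. For pairs, nothing is required when $r<0$. Homology has integer coefficients.

We use three standard facts.

- **(T1)** A finite union of convex polytopes is homotopy equivalent to the nerve of the family [15].
- **(T2)** A continuous surjection between compact polyhedra whose point preimages are convex is a weak homotopy equivalence. This is a special case of [16].
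- **(T3)** Let $E'\subset E=E_1\cup E_2$, with $E_1,E_2$ open. Suppose that $(E_l,E_l\cap E')$ is $r$-connected for $l=1,2$, and that $(E_1\cap E_2,E_1\cap E_2\cap E')$ is $(r-1)$-connected. Then $(E,E')$ is $r$-connected [17, Section 6.7].

For a network $N$ with I/O map $\mu$, put

$$Y_h=\{(\xi_1,\dots,\xi_h)\in\Pi^h:\ \mu\in\operatorname{span}(\phi(\xi_1),\dots,\phi(\xi_h))\}.$$

**Proposition 1.** *The map $F_h(N)\to Y_h$ that forgets the output weights is a weak homotopy equivalence. In particular, it induces isomorphisms in homology.*

**Proof.** We first show that $F_h(N)$ is a finite union of real affine subspaces. For $B\in F_h(N)$, record all equations of the forms

$$\mathbf w_a=\mathbf 0,\qquad \mathbf w_a=\varepsilon\mathbf w_b,\qquad \theta_a^{(p)}=\pm\theta_b^{(p')}$$

that hold among the neurons of $B$ and $N$. Equality of the marginals of $B$ and $N$ is a system of linear equations in the output weights, and the system depends only on this record. The recorded equations and this system define an affine subspace through $B$. The same terms cancel everywhere on that subspace, so it lies in $F_h(N)$. There are finitely many records.

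On each of these subspaces, the forgetful map has an affine section over its image. Hence there is $\lambda\ge1$ such that, for $R\ge1$, the map

$$F_h(N)\cap\{\|\xi\|_\infty\le R,\ \|c\|_\infty\le\lambda R\}\longrightarrow Y_h\cap\{\|\xi\|_\infty\le R\}$$

is onto. Here the norms are taken in real coordinates. Both sides are compact polyhedra and the point preimages are convex, so (T2) applies. Every compact subset of $F_h(N)$ or $Y_h$ lies in one of these sets, so the result follows by letting $R\to\infty$. □

## 4. Non-uniqueness theorems

In this section $K$ is a nonempty finite simplicial complex, and $\mathbf w=(1,0,\dots,0)$.

### 4.1. Subset sums

**Lemma 3.** *From $K$ one can compute distinct nonzero integers $u_1,\dots,u_L$ and integers $\alpha,\beta$ such that*

$$X=\Big\{y\in\mathbb R^L:\ \sum_{a=1}^Lu_a\delta_{y_a}=\alpha\delta_0+\beta\delta_1\Big\}\tag{5}$$

*is homotopy equivalent to $K$. One can also compute a point $y^0\in X\cap\{0,1\}^L$.*

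**Proof.** All faces of $K$ are understood to be nonempty. A *chain* is a set of faces totally ordered by inclusion. For faces $\sigma,\tau$ that are equal or incomparable, let $U_{\sigma\tau}$ be the set of faces that strictly contain $\sigma$ or strictly contain $\tau$. The sets

$$U_{\sigma\tau},\quad U_{\sigma\tau}\cup\{\sigma\},\quad U_{\sigma\tau}\cup\{\tau\},\quad U_{\sigma\tau}\cup\{\sigma,\tau\}\tag{6}$$

are closed under passing to larger faces. List all these sets as $U_1,\dots,U_L$, each exactly twice. Define $v_\sigma\in\{0,1\}^L$ by letting its $a$-th entry be $1$ when $\sigma\in U_a$. The $a$-th entry of $z=\sum\lambda_\sigma v_\sigma$ is then $\sum_{\sigma\in U_a}\lambda_\sigma$. These vectors have three properties.

(a) If $\sigma\subset\tau$, then $v_\sigma\le v_\tau$ entrywise.

(b) The $v_\sigma$ are linearly independent, because (6) with $\tau=\sigma$ shows that $\lambda_\sigma$ is a difference of two entries of $z$.

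(c) If $z\in\{0,1\}^L$, then the support of $\lambda$ is a chain. Indeed, the argument for (b) gives $\lambda_\sigma\in\{0,\pm1\}$. For incomparable $\sigma,\tau$, the largest and smallest of the four entries indexed by (6) differ by $|\lambda_\sigma|+|\lambda_\tau|$. This number is therefore at most $1$.

Let $A$ be the affine hull of the $v_\sigma$, let $D$ be its direction space, and let $y^0$ be one of the $v_\sigma$. In a vector of $D$, every value occurs an even number of times. Hence the following finitely many vectors lie outside $D$: the coordinate vectors, the differences of two distinct coordinate vectors, and the vectors $z-y^0$ with $z\in\{0,1\}^L\setminus A$.

Since $D$ is rational, some integer vector $u$ is orthogonal to $D$ and to none of these vectors. It can be found by enumeration. Its entries are distinct and nonzero. Put $\beta=u\cdot y^0$ and $\alpha=\sum u_a-\beta$. Then $y^0\in X$, and

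$$u\cdot z=\beta\iff z\in A\qquad\text{for }z\in\{0,1\}^L.\tag{7}$$

A map $\mathbb R\to\mathbb R$ that fixes $0$ and $1$, applied entrywise, sends $X$ into $X$. Moving each entry linearly to its nearest point in $[0,1]$ therefore deformation retracts $X$ onto $X'=X\cap[0,1]^L$.

For $y\in[0,1]^L$ and $0\le t<1$, let $z^t$ be the indicator vector of $\{a:y_a>t\}$. The total mass in (5) is always $\alpha+\beta$, so (5) holds exactly when each interval $(t,1]$ has mass $\beta$. By (7),

$$y\in X'\iff z^t\in A\ \text{ for all }0\le t<1.\tag{8}$$

For a nonempty chain $S$, let $X_S$ be the intersection of $[0,1]^L$ with the affine hull of $\{v_\sigma:\sigma\in S\}$. We claim that $X'=\bigcup_SX_S$.

Let $S=\{\sigma_0\subset\dots\subset\sigma_l\}$ and $d_b=v_{\sigma_b}-v_{\sigma_{b-1}}$. By (a) and (b), $v_{\sigma_0},d_1,\dots,d_l$ are nonzero $0/1$ vectors with disjoint supports. A point of $X_S$ thus has the form $v_{\sigma_0}+\sum s_bd_b$ with $0\le s_b\le1$. For this point, $z^t=v_{\sigma_0}+\sum_{s_b>t}d_b\in A$. Hence $X_S\subset X'$.

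Conversely, let $y\in X'$ and write $z^t=\sum\lambda^t_\sigma v_\sigma$ with $\sum\lambda^t_\sigma=1$. Suppose that $\lambda^t_\sigma\ne0$ and $\lambda^{t'}_\tau\ne0$ for incomparable $\sigma,\tau$, with $t\le t'$. By (c), $\lambda^t_\tau=\lambda^{t'}_\sigma=0$. The $0/1$ vector $z^t-z^{t'}$ then has nonzero coefficients at both $\sigma$ and $\tau$, contradicting (c). So all the $\lambda^t$ are supported on one chain $S$, and $y=\int_0^1z^t\,dt\in X_S$. This proves the claim.

By (b), a family of the polytopes $X_S$ has a common point exactly when the chains have a common member. The closed simplices of the barycentric subdivision of $K$ are indexed by the same chains and obey the same rule. The two covers have the same nerve, so $X'\simeq K$ by (T1). □

### 4.2. Minimal networks

**Theorem 3.** *For every nonempty finite simplicial complex $K$, one can compute a minimal network $N$, with some number $n$ of hidden neurons, such that $F_n(N)/G_n$ is homotopy equivalent to $K$. All parameters of $N$ have integer components.*

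**Proof.** Take $n=L$ from Lemma 3. For $y\in X$, let $N_y$ be the network

$$\sum_{a=1}^nu_a\,\phi\big(\mathbf w,\ y_a+a(i+j+k)\big).\tag{9}$$

By (5), all the $N_y$ have the same marginals. Put $N=N_{y^0}$. Its marginal $M_{\mathbf w,1}$ is nonzero at $n$ points, while one neuron contributes to at most one point. Hence $N$ is minimal.

Consider a network in $F_n(N)$. The same count shows that a unique element of $G_n$ brings it to a form with $\mathbf w_a=\mathbf w$ and $\theta_a^{(1)}=a$ for all $a$. Then $c_a=u_a$. For $p=2,3$, the count shows that $a\mapsto\theta_a^{(p)}$ is a permutation of $\{1,\dots,n\}$ preserving the values $u_a$. These values are distinct, so $\theta_a^{(p)}=a$. Equality of the remaining marginal says that $(\theta_a^{(0)})_a\in X$.

Thus $F_n(N)$ is the disjoint union of the closed sets $g\{N_y:y\in X\}$, $g\in G_n$. Its quotient by $G_n$ is homeomorphic to $X$. □

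With the terms in $j$ and $k$ deleted from (9), the same proof applies to complex-valued networks with the split tanh activation function.

**Corollary 1.** *No algorithm decides, for a minimal network $N$ with $n$ hidden neurons and integer parameters, whether $F_n(N)/G_n$ is simply connected.*

**Proof.** From a finite presentation of a group one can compute a connected finite complex with that fundamental group. Triviality of finitely presented groups is undecidable by the Adian–Rabin theorem [18]. □

### 4.3. Wider networks

We now place $X$ in networks that are far from minimal and yet admit no other deformation.

**Definition 6.** A network is *independent* if its output weights are nonzero and its functions $\phi(\mathbf w_a,\theta_a)$ are linearly independent.

Independent networks are irreducible.

**Lemma 4.** *Let $B$ be an independent network with $h$ hidden neurons, all with weight vector $\mathbf w$. Let $B'\in F_h(B)$ have weight vectors $\mathbf w'_a$ and biases $\theta'_a$ sufficiently close to those of $B$. Then $\mathbf w'_a=\mathbf w$ and $c'_a=c_a$ for all $a$. Moreover, for all $p$ and $t$, the output weights sum to zero on*

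$$Z_{p,t}=\{a:\ \theta_a^{(p)}=t,\ \theta_a'^{(p)}\ne t\}.$$

**Proof.** By closeness, $\mathbf w'_a\in Q_8\mathbf w$ only if $\mathbf w'_a=\mathbf w$. Also, $\theta_a^{(p)}$ is the unique point of $\{\theta_1^{(p)},\dots,\theta_h^{(p)}\}$ nearest to $\theta_a'^{(p)}$. Put $I=\{a:\mathbf w'_a=\mathbf w\}$. Lemma 2 gives

$$\sum_{a\in I}c'_a\delta_{\theta_a'^{(p)}}=\sum_{a=1}^hc_a\delta_{\theta_a^{(p)}}.\tag{10}$$

Push both sides forward by a nearest-point map. Doing this for all four $p$, we obtain

$$\sum_{a\in I}c'_a\phi(\mathbf w,\theta_a)=\sum_{a=1}^hc_a\phi(\mathbf w,\theta_a).$$

Independence gives $I=\{1,\dots,h\}$ and $c'_a=c_a$. Evaluating (10) at each value $t=\theta_b^{(p)}$ gives the last assertion. □

Take $u,\beta,X,y^0$ from Lemma 3 and put $\|u\|=\sum|u_a|$. When $K$ is a point, we use instead $L=0$, $\beta=0$ and the one-point space $X=\mathbb R^0$.

**Definition 7.** A *frame* is a family $(B_y)_{y\in X}$ of networks with $h$ hidden neurons, all with weight vector $\mathbf w$. Neurons $a=1,\dots,L$ are called *mobile* and have $c_a=u_a$ and $\theta_a^{(0)}=y_a$. No other parameter depends on $y$. We require the following.

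1. Every $B_y$ is independent.
2. Every non-mobile neuron has a real output weight greater than $\|u\|$.
3. For each $p=1,2,3$, the components $\theta_a^{(p)}$ of the mobile neurons are distinct.

By (5), all networks in a frame are I/O-equivalent.

**Lemma 5.** *The networks of a frame form an open and closed subset $C$ of their fiber. The image $\bar C$ of $C$ is open and closed in $Y_h$. Both sets are homeomorphic to $X$.*

**Proof.** The formula for $B_y$ makes sense for all $y\in\mathbb R^L$, and $B_y$ lies in the fiber exactly when $y\in X$. The fiber is closed, so $X$ is closed. Hence $C$ and $\bar C$ are closed copies of $X$.

Apply Lemma 4 to $B_y$. By condition 2, each $Z_{p,t}$ contains only mobile neurons. For $p\ge1$, condition 3 shows that it has at most one member, so it is empty because $u_a\ne0$. Thus $B'$ differs from $B_y$ only in $y$, and $B'\in C$. This proves both openness assertions. □

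**Proposition 2.** *Let $1\le n\le h\le4n-3$. If $L=0$ or $h\ge8L+2$, then there is a frame with $h$ hidden neurons whose minimal width is $n$.*

**Proof.** *Step 1: a frame of minimal width at most $n$.* Put

$$n_1=\lceil(h+3)/4\rceil\le n,\qquad d=4n_1-3-h\in\{0,1,2,3\}.$$

If $h=1$, then $L=0$ and one neuron with output weight $1$ suffices. Otherwise the hypothesis gives $n_1\ge2L+2$.

Put $\gamma=3\|u\|+1$. Let $\gamma_t=\gamma+u_t$ for $1\le t\le L$, let $\gamma_t=\gamma$ for $t>L$, and let $\gamma_0$ be a large real number. We construct a frame with I/O map

$$\mu=\sum_{t=0}^{n_1-1}\gamma_t\,\phi\big(\mathbf w,\ t(1+i+j+k)\big),$$

whose minimal width is at most $n_1$. For each $a\le L$, take two neurons:

- a mobile neuron with output weight $u_a$ and bias $y_a+a(i+j+k)$;
- an *anchor* with output weight $\gamma$ and bias $ai+(L+a)j$.

Subtract these $2L$ neurons, with $y=y^0$, from $\mu$. By (4), the remainder is a real combination of $\phi(\mathbf w,0)$ and the functions $\phi(\mathbf w,te_p)$, $1\le t<n_1$. The coefficient of $\phi(\mathbf w,te_p)$ is the marginal $M_{\mathbf w,p}(t)$ of the remainder, which is as follows.

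| $p$ | Coefficient of $\phi(\mathbf w,te_p)$ |
|---|---|
| $0$ | $\gamma_1-\beta$ for $t=1$; $\gamma_t$ otherwise |
| $1$ | $0$ for $t\le L$; $\gamma$ otherwise |
| $2$ | $0$ for $L<t\le2L$; $\gamma$ otherwise |
| $3$ | $\gamma$ |

Exactly $2L$ of these coefficients vanish. The others exceed $\|u\|$, because $|\beta|\le\|u\|$. The coefficient of $\phi(\mathbf w,0)$ also exceeds $\|u\|$ when $\gamma_0$ is large. Take one neuron for each nonzero coefficient. Together with the mobile neurons and anchors, this gives $4n_1-3$ neurons.

Let $t^*=n_1-1>2L$. The neurons with biases $t^*e_0,\dots,t^*e_d$ all have output weight $\gamma$. By (4), we may replace them by one neuron with output weight $\gamma$ and bias $t^*(e_0+\dots+e_d)$, adding $d\gamma$ to the output weight at bias $0$. There are now $h$ neurons, and conditions 2 and 3 hold.

To check condition 1, take a linear relation among the neurons, for any $y$. All its marginals vanish.

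- Only anchor $a$ has $j$-component $L+a$, so the coefficients of the anchors vanish.
- Only anchor $a$ and mobile neuron $a$ have $i$-component $a$, so the coefficients of the mobile neurons vanish.
- Each remaining nonzero bias has a component shared by no other remaining bias, so these coefficients vanish.

The coefficient at bias $0$ then vanishes too. We have obtained a frame.

*Step 2: adjusting the minimal width.* In any frame, choose a neuron, with output weight $c$. Change its $k$-component $t$ to a number $t'$ that is not the $k$-component of any neuron. Conditions 2 and 3 persist. Condition 1 persists because pushing forward by $t'\mapsto t$ turns a relation among the new neurons into a relation among the old ones.

This operation raises the minimal width by at most one. Indeed, conditions 2 and 3 give $M_{\mathbf w,3}(t)\ne0$ before the change. A minimal network for the old I/O map therefore has a normalized neuron $(c',\mathbf w,\theta)$ with $\theta^{(3)}=t$. Replacing that neuron by the two neurons

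$$(c'-c,\ \mathbf w,\ \theta),\qquad(c,\ \mathbf w,\ \theta+(t'-t)k)$$

gives the new I/O map.

Apply the operation to each of the $h$ neurons in turn. At the end, $M_{\mathbf w,3}$ is nonzero at $h$ points, so the minimal width is $h\ge n$. It was at most $n$ at the start, so it equals $n$ at some stage. □

**Theorem 4.** *For every nonempty finite simplicial complex $K$, there is $h_0$ with the following property. If $h\ge h_0$ and $n\le h\le4n-3$, there is a minimal network $N$ with $n$ hidden neurons such that $F_h(N)$ has an open and closed subset that is homotopy equivalent to $K$ and consists of irreducible networks. If $K$ is a point, one can take $h_0=1$, and the subset can be taken to be an isolated point.*

**Proof.** Let $N$ be a minimal network I/O-equivalent to the frame of Proposition 2. Apply Lemmas 3 and 5. □

## 5. Connectivity theorem

### 5.1. Upper bound

**Definition 8.** A *grid* consists of finitely many nonzero vectors $\mathbf w$ in distinct $Q_8$-orbits, each with four nonempty finite sets $T_{\mathbf w,p}\subset\mathbb R$. Its *points* are the $(\mathbf w,\theta)$ with $\theta^{(p)}\in T_{\mathbf w,p}$ for all $p$. We write $V$ for the span of the functions $\phi(\xi)$ of the grid points, and $\Omega$ for the union of the orbits.

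**Lemma 6.** *Adding one number to one set $T_{\mathbf w,p}$ raises $\dim V$ by at most one. If $\mu$ has minimal width $n\ge1$, there is a grid with $\mu\in V$ and $\dim V\le4n-3$.*

**Proof.** Let $t'$ be the new number and fix an old number $t\in T_{\mathbf w,p}$. Each new function $\phi(\xi)$ is an old one plus

$$e_p\big[\tanh((\mathbf w\cdot\mathbf x)^{(p)}+t')-\tanh((\mathbf w\cdot\mathbf x)^{(p)}+t)\big].$$

This proves the first assertion. For the second, insert the normalized neurons of a minimal network into a grid one at a time. The first neuron of each orbit adds one dimension, and every other neuron adds at most four. □

Fix a grid with $\mu\in V$. Let $W\subset V$ be spanned by the functions of some grid points, and put

$$Y_h(W)=\{(\xi_1,\dots,\xi_h)\in\Pi^h:\ \mu\in W+\operatorname{span}(\phi(\xi_1),\dots,\phi(\xi_h))\}.$$

Thus $Y_h(0)=Y_h$. Lemma 2 has two consequences for these spaces.

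**(P1)** Neurons whose weight vectors lie outside $\Omega$ can be ignored when testing membership in $Y_h(W)$. This is because all marginals of elements of $V$ vanish outside $\Omega$.

**(P2)** Fix a grid vector $\mathbf w$ and an index $p$. Choose a continuous real function $\chi$ on $\mathbb H^m$ that is $1$ at $\mathbf w$ and $0$ on $\Omega\setminus\{\mathbf w\}$. If $\psi:\mathbb R\to\mathbb R$ vanishes on $T_{\mathbf w,p}$, then applying

$$(\mathbf v,\theta)\mapsto\Big(\mathbf v,\ \theta+\sum_{\varepsilon\in Q_8}\chi(\varepsilon\mathbf v)\,\psi\big((\varepsilon\theta)^{(p)}\big)\,\varepsilon^{-1}e_p\Big)\tag{11}$$

to every neuron sends $Y_h(W)$ into itself.

To see (P2), discard the neurons outside $\Omega$ and choose output weights that represent an element of $\mu+W\subset V$. The only effect of (11) on the marginals is to push $M_{\mathbf w,p}$ forward by $t\mapsto t+\psi(t)$. This marginal is supported in $T_{\mathbf w,p}$, so it does not change.

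**Proposition 3.** *With $\rho=\dim V/W$, the space $Y_h(W)$ is $(h-\rho-1)$-connected.*

**Proof.** We use induction on $h$, for all grids and all $W$ at once. Put $r=h-\rho-1$.

If $\rho=0$, then $Y_h(W)=\Pi^h$ is contractible. If $h\ge\rho$, then $Y_h(W)$ is nonempty, since the functions of some $\rho$ grid points span $V/W$. This settles all cases with $r<0$, including $h=0$. So assume $\rho\ge1$ and $r\ge0$. By induction, $Y'=Y_{h-1}(W)$ is $(r-1)$-connected.

For $S\subset\Pi$, put

$$E(S)=\{(\xi_1,\dots,\xi_h)\in Y_h(W):\ \xi_h\in S\}.$$

This set contains $Y'\times S$. Call $S$ *$s$-good* if the pair $(E(S),Y'\times S)$ is $s$-connected. Repeated use of (T3) gives the following rule.

> Suppose that $S$ is covered by a finite sequence of relatively open $s$-good subsets, that only consecutive ones meet, and that their intersections are $(s-1)$-good. Then $S$ is $s$-good.

*Step 1: the bias of the last neuron.* Fix a grid vector $\mathbf w$. For $0\le d\le4$ and real numbers $t_0,\dots,t_{d-1}$, put

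$$S(t_0,\dots,t_{d-1})=\{(\mathbf w,\theta):\ \theta^{(p)}=t_p\text{ for }p<d\}.$$

Let $\kappa$ be the number of $p<d$ with $t_p\notin T_{\mathbf w,p}$. We show by downward induction on $d$ that this set is $(r-\kappa)$-good.

For $d=4$, the set is one point $\xi$, and $E(\{\xi\})$ is a copy of $Y_{h-1}(W+\mathbb H\phi(\xi))$. If $\phi(\xi)\in W$, the two spaces of the pair coincide. Otherwise, add the $\kappa$ missing numbers to the grid. By Lemma 6, $W+\mathbb H\phi(\xi)$ has codimension at most $\rho+\kappa-1$ in the enlarged $V$. The induction on $h$ shows that $E(\{\xi\})$ is $(r-\kappa)$-connected. Since $Y'$ is $(r-1)$-connected, the exact sequence of the pair proves the claim for $d=4$.

Let $d<4$ and $T=T_{\mathbf w,d}$. For an open interval $I$, let $S_I$ be the part of $S(t_0,\dots,t_{d-1})$ where $\theta^{(d)}\in I$. Suppose that $\tau\in I$ and $I\cap T\subset\{\tau\}$. Put $\psi_\tau=0$ and

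$$\psi_s(t)=(\tau-s)\min\Big\{1,\frac{\operatorname{dist}(t,T)}{\operatorname{dist}(s,T)}\Big\}\qquad(s\in I,\ s\ne\tau).$$

This is jointly continuous in $(s,t)$, because $|\psi_s|\le|\tau-s|$. It vanishes on $T$ and satisfies $s+\psi_s(s)=\tau$.

Given a point of $E(S_I)$, put $s=\theta_h^{(d)}$ and apply (11) with $p=d$ and $\psi=\lambda\psi_s$, for $0\le\lambda\le1$. The last neuron stays in $S_I$, and its $d$-th component moves to $\tau$. By (P2) for $h$ and $h-1$, this deformation retracts the pair for $S_I$ onto the pair for $S(t_0,\dots,t_{d-1},\tau)$.

Write $T=\{\tau_1<\dots<\tau_l\}$, with $\tau_0=-\infty$ and $\tau_{l+1}=\infty$. Then $S_I$ is $(r-\kappa)$-good for $I=(\tau_{b-1},\tau_{b+1})$, $1\le b\le l$. It is $(r-\kappa-1)$-good for the overlaps $I=(\tau_b,\tau_{b+1})$. The rule completes the downward induction.

The case $d=0$ says that $\{\mathbf w\}\times\mathbb H$ is $r$-good. Applying $Q_8$ to the last neuron, we see that $\{\mathbf v\}\times\mathbb H$ is $r$-good for every $\mathbf v\in\Omega$.

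*Step 2: the weight vector of the last neuron.* Let $D\subset\mathbb H^m$ be convex. If $D\cap\Omega=\emptyset$, then (P1) shows that the two spaces of the pair for $D\times\mathbb H$ coincide. If $D\cap\Omega=\{\mathbf v\}$, then (P1) gives

$$E(D\times\mathbb H)=(Y'\times D\times\mathbb H)\cup E(\{\mathbf v\}\times\mathbb H).$$

Moving $\mathbf w_h$ linearly to $\mathbf v$ is then a deformation retraction of pairs, so $D\times\mathbb H$ is $r$-good.

Choose a real linear functional that is injective on $\Omega$. Cover $\mathbb R$ by intervals around its values on $\Omega$, as in Step 1, and take their preimages as the sets $D$. The rule shows that $\Pi$ is $r$-good.

*Step 3: conclusion.* Since $\rho\ge1$, there is a grid point $\xi$ with $\phi(\xi)\notin W$. The space $\Pi$ is contractible and $r$-good, so the inclusion $Y'\times\{\xi\}\to Y_h(W)$ is surjective on $\pi_s$ for $0\le s\le r$. It factors through $E(\{\xi\})$, which Step 1 showed to be $r$-connected. Hence $Y_h(W)$ is $r$-connected. □

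### 5.2. Lower bound

The homology of a frame survives at every larger width, moving up by one degree for each added neuron.

**Proposition 4.** *Let $N$ be I/O-equivalent to a frame with $h$ hidden neurons. For all $r\ge1$ and $s\ge0$, $H_s(X)$ is a direct summand of $H_{s+r}(F_{h+r}(N))$.*

**Proof.** By Proposition 1, we may work with $Y=Y_{h+r}$. Let $\mathbf w$ and $\bar C\cong X$ be as in Section 4, and put $O=\{(\mathbf v,\theta)\in\Pi:\mathbf v\notin Q_8\mathbf w\}$. By (P1),

$$Y\cap(\Pi^h\times O^r)=Y_h\times O^r.$$

Lemma 5 then shows that $U=\bar C\times O^r$ is open in $Y$.

Put $\ell(\mathbf v)=\sum_pv_1^{(p)}$. This functional is $1$ at $\mathbf w$ and nonzero on $Q_8\mathbf w$. Define

$$\eta:U\to\bar C\times\mathbb R^r,\qquad \eta(\xi_1,\dots,\xi_{h+r})=\big(\xi_1,\dots,\xi_h,\ \ell(\mathbf w_{h+1}),\dots,\ell(\mathbf w_{h+r})\big).$$

The set $Z=\eta^{-1}(\bar C\times\{0\})=\bar C\times(\ker\ell\times\mathbb H)^r$ is closed in $Y$. Excision and $\eta$ give a homomorphism

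$$H_{s+r}(Y)\to H_{s+r}(Y,Y\setminus Z)\cong H_{s+r}(U,U\setminus Z)\to H_{s+r}\big(\bar C\times(\mathbb R^r,\mathbb R^r\setminus0)\big)\cong H_s(\bar C).\tag{12}$$

We construct a right inverse. Let $\Sigma$ be the $r$-sphere bounding $[-1,1]^{r+1}$, and define $\iota:\bar C\times\Sigma\to Y$ by

$$\iota(\xi_1,\dots,\xi_h;\ t_0,\dots,t_r)=(\xi_1,\dots,\xi_{h-1},\ t_0\xi_h,\ t_1\xi_h,\dots,t_r\xi_h).$$

The image lies in $Y$ because some $t_b$ equals $\pm1$. We have $\iota^{-1}(Z)=\bar C\times\{(1,0,\dots,0)\}$. Over the open face $t_0=1$, the map $\iota$ takes values in $U$, and

$$\eta\iota(\xi;1,t_1,\dots,t_r)=(\xi,t_1,\dots,t_r).$$

Hence, with a suitable orientation of $\Sigma$, (12) sends $\iota_*(z\times[\Sigma])$ to $z$ for every $z\in H_s(\bar C)$. □

**Theorem 5.** *Let $h\ge n\ge1$ and $r\ge0$. The fiber $F_h(N)$ is $r$-connected for every minimal network $N$ with $n$ hidden neurons if and only if*

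$$h\ge4n-2+r.$$

**Proof.** Take the grid of Lemma 6 and $W=0$. By Propositions 1 and 3, $F_h(N)$ is $(h-4n+2)$-connected. This proves sufficiency.

If $h\le4n-3$, Theorem 4 gives a fiber with an isolated point. A sign change of one neuron gives a second point, so this fiber is disconnected.

Finally, let $h=4n-3+r'$ with $1\le r'\le r$. By Proposition 2, there is a frame with $L=0$, with $4n-3$ hidden neurons and with minimal width $n$. Let $N$ be a minimal network for it. Proposition 4 gives $H_{r'}(F_h(N))\ne0$, so $F_h(N)$ is not $r$-connected. □

In particular, the range of Theorem 4 cannot be enlarged for any $K$. For $h\ge4n-2$, every fiber is connected and contains a reducible network. It therefore has no nonempty open and closed subset consisting of irreducible networks.

### 5.3. Local minima

The examples above are special, since their hidden neurons share one weight vector. Their effect on learning nevertheless persists under perturbation. We now restore the parameter $c_0$, and fix a probability distribution on $\mathbb H^m$ with full support. The mean squared error between two networks is continuous in their parameters, and it vanishes exactly when they are I/O-equivalent.

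**Corollary 2.** *Let $n<h\le4n-3$. There are a nonempty open set of target networks with $n$ hidden neurons and a closed ball of networks with $h$ hidden neurons with the following property. For each target in the open set, the error is positive throughout the ball, and it is smaller at the center than at every boundary point. In particular, the ball contains a non-global local minimum.*

**Proof.** Take $L=0$ in Proposition 2. We obtain a minimal network $N$ with $n$ hidden neurons and an isolated point $B$ of $F_h(N)$. The network $B$ is independent and has positive output weights. Call a target *separated* if its weight vectors are nonzero and lie in distinct $Q_8$-orbits. Separated targets form an open dense set.

Suppose that separated targets $N_l\to N$ are I/O-equivalent to networks $B_l\to B$. Let $I_a$ be the set of neurons of $B_l$ whose weight vectors lie in the orbit of the $a$-th weight vector of $N_l$. Let $I_0$ be the set of remaining neurons. After passing to a subsequence, these sets do not depend on $l$.

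By Lemma 2, the neurons in $I_a$ sum to neuron $a$ of $N_l$, and those in $I_0$ sum to zero, modulo constants. The same identities hold in the limit. Independence gives $I_0=\emptyset$, so some $I_a$ contains at least two neurons. In $B$ they have distinct biases and positive output weights. Some marginal of the sum over $I_a$ is therefore nonzero at two points, which is impossible for one neuron of $N$.

Hence there is a closed ball centered at $B$ that contains no network I/O-equivalent to a separated target near $N$. Shrink it until it meets $F_h(N)$ only in $B$. For the target $N$, the error is zero at the center and has a positive minimum on the boundary. The strict inequality between center and boundary persists for all targets near $N$. The separated ones form the required open set. □

## 6. Conclusions

For three-layered quaternionic networks with the split tanh activation function, the absence of hidden bias terms is essential to the uniqueness theorem. With bias terms, the minimal networks for one I/O map can have the homotopy type of any nonempty finite complex, even modulo equivalence. Since this space can have infinitely many points, no larger finite group restores uniqueness.

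Additional hidden neurons remove this complexity at a rate that we have determined exactly in the worst case. For sufficiently large networks, any prescribed finite homotopy type occurs up to width $4n-3$. Width $4n-2$ makes every fiber connected, and each further neuron guarantees exactly one more degree of connectivity. We have not determined the least width needed to join two *minimal* I/O-equivalent networks by a path in their fiber.
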